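\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\qed}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Free energy fluctuations in gauge-invariant Gaussian mean-field spin
glasses with bounded spins: the optimal bound $\mu\le\frac13$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pacs{75.50.Lk,75.10.Nr}

\begin{abstract}
We prove that the sample-to-sample fluctuations of the free energy obey
$\Delta F_N\le CN^{1/3}$ in every mean-field spin glass with independent
centered Gaussian couplings, interactions of bounded order, finitely many
species, and bounded spins whose a priori distribution is invariant under single
spin flips. The bound is uniform in the temperature and includes the ground
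state energy. It needs neither convexity of the model nor a Parisi formula, and
the exponent cannot be lowered within this class. It follows from an estimate on
bond chaos, which is obtained by searching the diagrams of the Hermite expansion
one bond at a time. The same search shows that the zero-field Gaussian
Edwards-Anderson model on any graph of bounded degree has, with probability close
to one, nearly orthogonal states within energy $O(N^{2/3})$ of its ground state.
\end{abstract}

\maketitle

The free energy of a disordered system of $N$ spins usually fluctuates from
sample to sample by $N^{1/2}$. Mean-field spin glasses in zero field are an
exception: one expects $\Delta F_N\sim N^\mu$ with $\mu<\frac12$. Aspelmeier
\cite{Asp} traced this to bond chaos. He expressed $\Delta F_N^2$ exactly through
the overlaps of systems with correlated bonds, and a replica calculation of these
overlaps led him to $\mu\le\frac14$ for the Sherrington-Kirkpatrick (SK) model.
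A heuristic argument of Bouchaud et al.\ \cite{BKM} gives the same number.

Neither the exact relation nor the heuristic argument makes much use of the
details of the SK model. It is therefore natural to ask how much chaos is forced
by the mean-field structure and the absence of a field alone, and what the best
model-independent bound on $\mu$ is. In this paper we show that the answer is
$\mu\le\frac13$. This is the Tracy-Widom exponent of the spherical model with
pair interactions. No bounded sign-symmetric spin distribution, no finite mixture
of $p$-spin interactions and no division into finitely many species can produce a
larger one, at any temperature.

The rigorous results known so far are of two kinds. General methods give bounds
that do not separate $\mu$ from $\frac12$. Chatterjee \cite{Cha09} proved
$\Delta F_N^2\le C(\beta)N/\log N$ for the SK model, and Chen and Lam \cite{CL}
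treated non-Gaussian bonds. The bound $o(N)$ for the variance of the ground state
energy of mixed $p$-spin models is due to Chen, Handschy and Lerman \cite{CHL}
and to Eldan \cite{Eld}. Stronger bounds at low temperature have come from a
detailed analysis of particular models. For spherical models see \cite{BL,SZ}.
For the Ising SK model, Aronow and Lopatto \cite{AL} used the structure of the
Parisi measure to place the variance between $N^{4/15}$ and $N^{7/15}$, also at
zero temperature. The preprints \cite{OAI} obtain $\mu=\frac16$ at every positive
temperature below the critical one. For that one model these results are stronger
than ours. For general mixtures and spin distributions, and for non-convex models
such as the bipartite Ising spin glass, we know of no earlier proof that
$\mu<\frac12$. Even the limiting free energy of non-convex models has been
determined only recently (see \cite{CM,BM}).

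Our method does not solve the model. It starts from an observation of Chatterjee
\cite{Cha23}, extended to multi-spin interactions in \cite{CKS}: by gauge
symmetry, every term in the Hermite expansion of $\langle\sigma_x\sigma_y\rangle$
contains a path of bonds from $x$ to $y$. On a lattice this gives chaos because
the path is long. In a mean-field model the path may be short, and we use it
differently. If chaos failed, the correlation matrix would keep a large
eigenvalue after the bonds are perturbed. Its columns would then add up
coherently when the matrix is multiplied by itself. But following the path from
$x$ is an isometry which records $y$, and this destroys the coherence. Each step
of the isometry almost commutes with the multiplication, because a single site
has little influence. We add up the errors step by step, as in the hybrid
argument of Bennett et al.\ \cite{BBBV} for quantum search.

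\paragraph{Models and results.}
Fix $P\ge2$. A \emph{bond} is a tuple $e=(e_1,\dots,e_p)$ of sites in
$\{1,\dots,N\}$, of \emph{order} $p\in\{2,\dots,P\}$, with repetitions allowed.
We write $z\in e$ if $z$ is an entry of $e$, and $\sigma_e=\sigma_{e_1}\cdots
\sigma_{e_p}$. The couplings $J_e$ are independent standard Gaussian variables,
and $\E$ denotes the average over them. Constants $C$ depend only on $P$.
Consider
\begin{align}
\mathcal H(\sigma)&=-\sum_e a_eJ_e\sigma_e, &
a_e&=\gamma_eN^{-(p-1)/2}, & |\gamma_e|&\le1.
\label{ham}
\end{align}
The model has $S$ \emph{species} if the sites are divided into $S$ classes such
that $\gamma_e$ depends only on $p$ and on the classes of $e_1,\dots,e_p$. The a
priori distribution $\rho$ of the spins is any probability measure on
\begin{align}
\Big\{\sigma\in\mathbb R^N:\ \sum_x\sigma_x^2\le N,\ \max_x|\sigma_x|\le b\Big\},
\qquad b\ge1,
\label{spins}
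\end{align}
which is invariant under each flip $\sigma_x\to-\sigma_x$. It need not be a
product measure. Ising spins have $b=1$. The free energy is
$F=-\beta^{-1}\log\int e^{-\beta\mathcal H}d\rho$, and for $\beta=\infty$ it is
the minimum of $\mathcal H$ on the support of $\rho$. We put
$\Delta F_N^2=\Var F$.

To measure chaos, let $J^t=e^{-t}J+\sqrt{1-e^{-2t}}\,J'$, where $J'$ is an
independent copy of $J$. The bond distance $\epsilon$ of \cite{Asp} is given by
$e^{2t}=1+\epsilon^2$. Define
\begin{align}
K(t)&=\operatorname{Cov}\big(F(J),F(J^t)\big), &
\Gamma(t)&=\E\,\nabla F(J)\cdot\nabla F(J^t).
\end{align}
Since $\partial_eF=-a_e\langle\sigma_e\rangle$, we have
$\Gamma(t)=\E\langle\sum_ea_e^2\sigma_e\tau_e\rangle$, where $\sigma$ and $\tau$
are drawn from the Gibbs measures with bonds $J$ and $J^t$. For $\beta=\infty$
the brackets denote evaluation in a ground state, and the formula for
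$\partial_eF$ holds for almost all $J$. If $P=2$ and $\gamma_e=1$, then
$\Gamma(t)/N=\E\langle q^2\rangle$ with $q=\frac1N\sum_x\sigma_x\tau_x$.

\begin{theorem}\label{main}
Let $N\ge2$ and $0<\beta\le\infty$, and let $\mathcal H$ and $\rho$ be as above.

(a) If the model has $S$ species, then
\begin{align}
\Delta F_N^2\le V:=C\,b^{2/3}S^{1/3}N^{2/3}.
\label{mainvar}
\end{align}
Moreover, for all integers $j\ge1$ and all $0<t\le1$,
\begin{align}
\Prob\big(|F-\E F|\ge(2j+1)\sqrt V\big)&\le2^{-j}, &
\frac{\Gamma(t)}N&\le\frac{Cb\sqrt S}{\sqrt{Nt^3}}.
\label{mainchaos}
\end{align}

(b) If $\gamma_e=0$ for all bonds of odd order, and the other $\gamma_e\in[-1,1]$
are arbitrary, then $\Delta F_N^2\le Cb^{2/3}N^{2/3}\log N$.

(c) There are models with $P=2$, $S=1$, $b=1$ and $\beta=\infty$ for which
$\Delta F_N^2\ge cN^{2/3}/(\log N)^2$ for all large $N$, with $c>0$.
\end{theorem}

For fixed $b$ and $S$, bond chaos has thus set in whenever
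$\epsilon\gg N^{-1/6}$.

Part (a) comes from an inequality which makes no reference to spins. A
\emph{gauge transformation} is a map $J_e\to s_eJ_e$ with $s\in\{\pm1\}^N$ and
$s_e=s_{e_1}\cdots s_{e_p}$. Let $e^{(k)}$ be the tuple $e$ with its $k$th entry
removed. For a Lipschitz function $F$ of the couplings and $1\le k\le p$, arrange
the derivatives with respect to the bonds of order $p$ in an $N^{p-1}\times N$
matrix $\nabla^{p,k}F$, with $\partial_eF$ in row $e^{(k)}$ and column $e_k$. The
trace norm $\|\cdot\|_{\rm tr}$ of a matrix is the sum of its singular values.
Set
\begin{align}
A^2&=\max_z\ \operatorname*{ess\,sup}_J\sum_{e\ni z}(\partial_eF)^2, &
\nu&=\sum_{p,k}\E\,\|\nabla^{p,k}F\|_{\rm tr}.
\label{Anu}
\end{align}

\begin{theorem}\label{abstract}
Every gauge-invariant Lipschitz function $F$ of the couplings satisfies
\begin{align}
K(t)&\le\frac{CA\nu}{\sqrt t}\quad(t>0), &
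\Var F&\le C\,(A\nu)^{2/3}\big(\E|\nabla F|^2\big)^{1/3}.
\label{ineq}
\end{align}
\end{theorem}

Talagrand's $L^1$-$L^2$ inequality \cite{Tal} improves the Poincar\'e inequality
$\Var F\le\E|\nabla F|^2$ by a logarithm when the gradient is sparse.
Theorem~\ref{abstract} improves it by a power when the gradient has low rank and
is spread over many sites.

The method also applies to short-range systems.

\begin{theorem}\label{EA}
Let $\mathcal H=-\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y$, with Ising spins and
independent standard Gaussian couplings on the edges of a graph with $N$ vertices
and degrees at most $D$. For every $0<\Delta\le N$ there is a probability measure
$\pi$ on spin configurations, depending on $J$, such that
\begin{align}
\int\mathcal H\,d\pi&\le\min\mathcal H+\Delta, &
\E\iint q^2\,d\pi\,d\pi&\le C\Big(\frac{DN^{2/3}}\Delta\Big)^{1/3}.
\end{align}
\end{theorem}

Take $\Delta$ to be a large multiple of $DN^{2/3}$, draw $n$ independent
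configurations from $\pi$, and apply Markov's inequality. This shows the
following for fixed $n$, $D$, $\delta>0$ and large $N$. With probability at least
$1-\delta$, there are $n$ configurations with mutual overlaps $|q|\le\delta$ and
energies within $C(n,\delta)DN^{2/3}$ of the ground state energy.

\paragraph{Diagrams.}
A \emph{diagram} is a multi-index $\alpha=(\alpha_e)$, viewed as a collection of
$|\alpha|=\sum_e\alpha_e$ bonds with $\alpha_e$ copies of $e$. The products
$h_\alpha(J)=\prod_eh_{\alpha_e}(J_e)$ of normalized Hermite polynomials form an
orthonormal basis of $L^2$, and
$\partial_eh_\alpha=\sqrt{\alpha_e}\,h_{\alpha-e}$. The smoothing operator
$T_tf(J)=\E[f(J^t)\,|\,J]$ multiplies $h_\alpha$ by $e^{-t|\alpha|}$. If
$F=\sum_\alpha\hat F_\alpha h_\alpha$, then
\begin{align}
K(t)&=\sum_{\alpha\ne0}\hat F_\alpha^2e^{-t|\alpha|}, &
\Gamma(t)&=\sum_\alpha|\alpha|\hat F_\alpha^2e^{-t(|\alpha|-1)}.
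\end{align}
Comparing term by term gives
\begin{align}
\Var F&=\int_0^\infty e^{-t}\Gamma(t)\,dt, &
\Var F&\le K(t)+t\,\E|\nabla F|^2, &
\Gamma(t)&\le\frac2tK(t/2)\quad(t\le1).
\label{relations}
\end{align}
The first formula is the relation between fluctuations and chaos, in the form
given in \cite{Cha09}.

The \emph{graph} of $\alpha$ has a node for each site and a node for each copy of
a bond. A copy of $e$ is joined to $e_1,\dots,e_p$ by $p$ edges, which we call
\emph{legs}. Two parallel legs count as a cycle. A gauge transformation
multiplies $h_\alpha$ by $\prod_xs_x^{\deg x}$. This has two consequences.

(G1) If $F$ is gauge invariant and $\hat F_\alpha\ne0$, then every site has even
degree in $\alpha$.

(G2) Suppose that $f$ depends only on bonds of even order and is multiplied by
$s_xs_y$ under gauge transformations. If $\hat f_\alpha\ne0$, then $x$ and $y$
are connected in $\alpha$. Indeed, for $x\ne y$ they are the only sites of odd
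degree, and the degrees of the sites in any component have an even sum.

For a matrix $X$ we write $\|X\|$ for the Hilbert-Schmidt norm. If $X$ depends on
$J$, we write $\|X\|_2=(\E\|X\|^2)^{1/2}$.

\paragraph{Searching a diagram.}
A \emph{query} at a site $z$ acts on a diagram as follows. If no bond of the
diagram contains $z$, the answer is ``none''. Otherwise the answer is any one of
the bonds containing $z$, and one copy of this bond is deleted.

A query can be carried out linearly on $L^2$. Put
$n_z(\alpha)=\sum_{e\ni z}\alpha_e$ and define
$U_z:L^2\to L^2\oplus\bigoplus_{e\ni z}L^2$ by
\begin{align}
U_zh_\alpha=\begin{cases}
(h_\alpha,0) & \text{if } n_z(\alpha)=0,\\[2pt]
\big(0,(\sqrt{\alpha_e/n_z(\alpha)}\;h_{\alpha-e})_{e\ni z}\big) &
\text{otherwise.}
\end{cases}
\end{align}
There is one summand for each answer, and the first stands for ``none''. We let
$U_z$ act entry by entry on functions whose values are row vectors.

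Call a bounded matrix function $B(J)$ \emph{$\eta$-regular} if for every site $z$
it can be written as $B'+B''$, with $B'$ bounded and Lipschitz and
\begin{align}
\operatorname*{ess\,sup}_J\Big(\sum_{e\ni z}\|\partial_eB'\|^2\Big)^{1/2}
+\sup_J\|B''\|\le\eta .
\end{align}
The term $B''$ will be needed only for Theorem~\ref{EA}.

\begin{lemma}\label{query}
The map $U_z$ is an isometry. If $B$ is $\eta$-regular, then
$\|U_z(\psi B)-(U_z\psi)B\|_2\le2\eta\|\psi\|_2$ for every square integrable row
vector $\psi(J)$.
\end{lemma}

\emph{Proof.} On $L^2\oplus\bigoplus_{e\ni z}L^2$ consider the symmetric operator
\begin{align}
\mathcal D\big(f,(f_e)_e\big)=\Big(\sum_{e\ni z}\partial_e^*f_e,\
(\partial_ef)_e\Big),\qquad \partial_e^*=J_e-\partial_e .
\end{align}
It preserves the finite-dimensional space in which $f$ has Hermite degree $j$ and
all $f_e$ have Hermite degree $j-1$. It therefore has an orthonormal basis of
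polynomial eigenvectors. We have
$\mathcal D^2(h_\alpha,0)=n_z(\alpha)(h_\alpha,0)$. An eigenvector with
eigenvalue $\lambda\ne0$ has $f\ne0$, so $\lambda^2$ is a positive integer. Let
$\Pi_+$ and $\Pi_-$ be the projections on the eigenvalues $\lambda\ge0$ and
$\lambda\le-1$. The unitary operator $\Pi_+-\Pi_-$ is the identity on the kernel
of $\mathcal D$ and equals $\mathcal D/\sqrt n$ where $\mathcal D^2=n\ge1$. Hence
$U_zf=(\Pi_+-\Pi_-)(f,0)$, and $U_z$ is an isometry.

The part $B''$ contributes at most $2\sup\|B''\|\,\|\psi\|_2$ to the difference
in the lemma, so we may assume $B=B'$. Let $\mathcal B$ denote right
multiplication by $B$. By the product rule,
\begin{align}
[\mathcal D,\mathcal B]\big(f,(f_e)_e\big)=\Big(-\sum_{e\ni z}f_e\,\partial_eB,\
(f\,\partial_eB)_e\Big),
\end{align}
and by the Cauchy-Schwarz inequality this operator has norm at most $\eta$. We
now use the spectral gap, as in the theorem of Davis and Kahan \cite{DK}. Let $u$
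and $v$ be polynomial vectors in the ranges of $\Pi_+$ and $\Pi_-$. For $s\ge0$
we have $\|e^{-s\mathcal D}u\|_2\le\|u\|_2$ and
$\|e^{s\mathcal D}v\|_2\le e^{-s}\|v\|_2$. Differentiating the scalar product
$(e^{-s\mathcal D}u,\mathcal Be^{s\mathcal D}v)$ in $s$ gives
\begin{align}
|(u,\mathcal Bv)|=\Big|\int_0^\infty\big(e^{-s\mathcal D}u,
[\mathcal D,\mathcal B]e^{s\mathcal D}v\big)\,ds\Big|\le\eta\|u\|_2\|v\|_2 .
\end{align}
Thus $\Pi_+\mathcal B\Pi_-$ has norm at most $\eta$, and the same argument
applies to $\Pi_-\mathcal B\Pi_+$. These two operators act on orthogonal
subspaces and have orthogonal ranges. Consequently
$[\Pi_+-\Pi_-,\mathcal B]=2(\Pi_+\mathcal B\Pi_--\Pi_-\mathcal B\Pi_+)$ has norm
at most $2\eta$. \qed

A \emph{search} starts from a tuple $c$ of at most $P$ sites. It is a
deterministic rule which, given $c$ and the answers so far, either stops or names
the next site to be queried. A site has been \emph{seen} if it occurs in $c$ or
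in one of the answers. For a given search, we call the triple $(c,y,\alpha)$
\emph{$\ell$-good} if, on the diagram $\alpha$, the site $y$ is seen after at
most $\ell$ queries, whichever answers are given.

\begin{lemma}\label{hybrid}
Let $X(J)$ be a square integrable matrix with rows indexed by starting tuples $c$
and columns indexed by sites $y$. Suppose that the Hermite expansion of $X_{cy}$
contains only diagrams $\alpha$ for which $(c,y,\alpha)$ is $\ell$-good. Let
$B(J)$ be $\eta$-regular, with rows indexed by sites and of Euclidean norm at
most $r$ for all $J$. Then
\begin{align}
\|XB\|_2\le\big(2\ell\eta+r\sqrt{P(\ell+1)}\big)\|X\|_2 .
\end{align}
\end{lemma}

\emph{Proof.} It suffices to treat one row $\psi=(X_{cy})_y$. The $j$th step of
the search defines an isometry $U^{(j)}$ on a direct sum of copies of $L^2$,
indexed by the sequences $\omega$ of previous answers. On the summand $\omega$ it
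is $U_z$, where $z$ is the site named by the rule, or the identity if the search
has stopped. Put $U=U^{(\ell)}\cdots U^{(1)}$. Moving $B$ through the factors one
at a time, we obtain from Lemma~\ref{query}
\begin{align}
\|\psi B\|_2=\|U(\psi B)\|_2\le\|(U\psi)B\|_2+2\ell\eta\|\psi\|_2 .
\end{align}
The component $\omega$ of $Uh_\alpha$ vanishes unless $\omega$ is a possible
sequence of answers on the diagram $\alpha$. By the assumption on $X$, the row
vector $(U\psi)_\omega$ is therefore supported on the sites which occur in $c$ or
in $\omega$. There are at most $P(\ell+1)$ of them. So
$|(U\psi)_\omega B|\le r\sqrt{P(\ell+1)}\,|(U\psi)_\omega|$ for almost every $J$.
Square, sum over $\omega$ and average. \qed

\paragraph{A balanced search.}
We now fix the search. With bonds of odd order, a diagram may consist of a small
cyclic part attached by a single leg to a very large remainder. The rule is
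chosen so that it does not get lost in the remainder.

We maintain a rooted tree of \emph{requests}, each labeled by a site. Initially
the root has one child for each entry of $c$. To \emph{execute} a request is to
query its site. If the answer is a bond $f$, the request receives one child for
each entry of $f$, including the site just queried. Requests not yet executed are
\emph{pending}. The \emph{load} of a request is the number of executed requests
in its subtree, itself included. To select the next request, start at the root.
Among the children whose subtrees contain a pending request, move to one of least
load, breaking ties in a fixed order. Continue until a pending request is
reached. The search stops when no request is pending.

A site receives a request when it is first seen, and receives a new one each time
a query at it returns a bond. This proves the following property.

(R) Every seen site which belongs to a bond not yet deleted has a pending
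request.

At most $P(|\alpha|+1)$ requests are ever created. Together with (R), this shows
that
\begin{align}
(c,y,\alpha)\text{ is }P(|\alpha|+1)\text{-good whenever $y$ is connected in
$\alpha$ to an entry of $c$.}
\label{connected}
\end{align}

Call the $k$th leg of a copy of $e$ in $\alpha$ \emph{$\ell$-good} if the triple
$(e^{(k)},e_k,\alpha-e)$ is $\ell$-good. Let $g_\ell(\alpha)$ be the number of
such legs, and define
\begin{align}
w(\alpha)=\sum_{\ell=1,2,4,\dots}\frac{g_\ell(\alpha)}\ell .
\end{align}

\begin{lemma}\label{weight}
If $\alpha\ne0$ and every site has even degree in $\alpha$, then
$w(\alpha)\ge1/(8P^2)$.
\end{lemma}

\emph{Proof.} Take a component of the graph of $\alpha$ which contains a bond.
All its nodes have degree at least two. Its two-edge-connected components are the
vertices of a tree whose edges are the bridges. Let $Q$ be a leaf of this tree,
or its only vertex. At most one leg leaves $Q$, so $Q$ is not a single node.
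Hence every node of $Q$ has a leg within $Q$, and every such leg lies on a cycle
in $Q$. Let $m\ge1$ be the number of bond nodes in $Q$. We show that every leg
within $Q$ is $4P^2m$-good. There are at least $m$ of these legs, so the term of
$w(\alpha)$ with $4P^2m\le\ell<8P^2m$ then gives the lemma.

Fix such a leg, say the $k$th leg of a copy of $e$. Delete this copy, put
$y=e_k$, and start the search from $c=e^{(k)}$. Call a request \emph{inner} if
its site lies in $Q$, and \emph{outer} otherwise. We need three facts.

First, there are at most $n=P(m+1)$ inner requests. Each is created by the
deletion of a bond node with a site in $Q$, if we count the initial deletion of
$e$, and there are at most $m+1$ such nodes.

Second, an inner request is pending as long as $y$ has not been seen. The cycle
through our leg provides a path in $Q$ from an entry of $c$ to $y$ which avoids
the deleted copy of $e$. Let $z$ be the last seen site on this path. The next
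bond on the path contains an unseen site, so it has not been deleted. By (R), $z$
has a pending request.

Third, at most one bond node has sites both in $Q$ and outside $Q$, since such a
node is an end of a leg leaving $Q$. No outer request exists before this node is
deleted. Its deletion creates at most $P$ outer requests, which we call
\emph{exits}. They are children of one vertex $v_0$ of the request tree. After
this deletion, a query outside $Q$ can only return a bond with all its sites
outside $Q$, and a query in $Q$ can only return a bond with all its sites in $Q$.
So the outer requests are exactly those in the subtrees of the exits.

Now suppose that $y$ has not been seen, and that the rule selects a request in
the subtree of an exit $u$. Let $u'$ be a pending inner request. It has no
children and does not lie below $u$. The paths from the root to $u$ and $u'$
therefore separate at some vertex, where they pass to different children $v$ and
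$v'$. The rule chose $v$, so
\begin{align}
\text{load}(u)\le\text{load}(v)\le\text{load}(v').
\end{align}
The request $v'$ is inner, because its subtree contains $u'$. This subtree does
not contain $v_0$, because it does not contain $u$. Hence it contains no exit,
and thus only inner requests. It follows that $\text{load}(u)\le n$ before the
selected request is executed.

Until $y$ is seen, we therefore execute at most $n$ inner requests and at most
$n+1$ requests in the subtree of each exit. The total is at most
$n+P(n+1)\le4P^2m$. By the second fact, the search cannot stop before $y$ is
seen. \qed

\paragraph{From the search to chaos.}
We can now prove Theorem~\ref{abstract}. For the moment let $F$ be any
nonconstant Lipschitz function. Fix $0<t\le1$ and $p,k$, and put
$G=T_t\nabla^{p,k}F$.

We first check that $B=G^{\mathsf T}$ can be used in Lemma~\ref{hybrid}. By
Jensen's inequality its rows have norm at most $A$. For a bounded function $f$,
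Gaussian integration by parts gives
$\nabla T_tf=(e^{2t}-1)^{-1/2}\,\E[J'f(J^t)\,|\,J]$. Bessel's inequality then
yields $|\nabla T_tf|^2\le T_t(f^2)/(2t)$ at every point. Moreover,
$\partial_{e}T_t\partial_{e'}F=e^t\partial_{e}\partial_{e'}T_tF$ is symmetric in
$e$ and $e'$. For every site $z$ and every $J$ we conclude that
\begin{align}
\sum_{e\ni z}\|\partial_eG\|^2
\le\sum_{e\ni z}\sum_{e'}\big(\partial_{e'}T_t\partial_eF\big)^2
\le\frac1{2t}\,T_t\sum_{e\ni z}(\partial_eF)^2\le\frac{A^2}{2t}.
\label{influence}
\end{align}
This is where we use that $G$ is a gradient: the influence of a site on the whole
matrix is controlled by the entries belonging to that site. With
$\eta=A/\sqrt{2t}$ and $r=A$, the factor in Lemma~\ref{hybrid} is at most
$\kappa\ell$ for $\ell\ge1$, where
\begin{align}
\kappa=3A\sqrt{P/t}.
\label{kappa}
\end{align}

Let $X_\ell$ be obtained from $G$ by keeping, in the Hermite expansion of each
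entry $G_{cy}$, only those $\alpha$ for which $(c,y,\alpha)$ is $\ell$-good. This
is an orthogonal projection. Together with Lemma~\ref{hybrid} we have
\begin{align}
\|X_\ell\|_2^2&=\E\Tr(X_\ell G^{\mathsf T}), &
\|X_\ell G^{\mathsf T}\|_2&\le\kappa\ell\,\|X_\ell\|_2 .
\label{two}
\end{align}
For each $J$ take a singular value decomposition
$G=\sum_i\lambda_iu_iv_i^{\mathsf T}$ and put $x_i=|X_\ell v_i|$. Then
\begin{align}
\Tr(X_\ell G^{\mathsf T})&\le\sum_i\lambda_ix_i, &
\sum_ix_i^2&\le\|X_\ell\|^2, &
\sum_i\lambda_i^2x_i^2&=\|X_\ell G^{\mathsf T}\|^2 .
\end{align}
By Eq.~\eqref{two} and the Cauchy-Schwarz inequality,
\begin{align}
\|X_\ell\|_2^4
&\le\E\sum_ix_i^2\Big(1+\frac{\lambda_i^2}{\kappa^2\ell^2}\Big)\cdot
\E\sum_i\frac{\lambda_i^2}{1+\lambda_i^2/(\kappa^2\ell^2)}
\le2\|X_\ell\|_2^2\;\E\sum_i\min(\lambda_i^2,\kappa^2\ell^2).
\end{align}
Summing two geometric series gives
$\sum_{\ell=1,2,4,\dots}\min(\lambda^2/\ell,\kappa^2\ell)\le4\kappa\lambda$.
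Therefore
\begin{align}
\sum_{\ell=1,2,4,\dots}\frac{\|X_\ell\|_2^2}\ell
\le8\kappa\,\E\|G\|_{\rm tr}\le8\kappa\,\E\|\nabla^{p,k}F\|_{\rm tr},
\label{dyadic}
\end{align}
where the last step is Jensen's inequality.

The coefficient of $h_{\alpha-e}$ in $T_t\partial_eF$ is
$\sqrt{\alpha_e}\,\hat F_\alpha e^{-t(|\alpha|-1)}$. So the sum of
$\|X_\ell\|_2^2$ over $p$ and $k$ equals
$\sum_\alpha g_\ell(\alpha)\hat F_\alpha^2e^{-2t(|\alpha|-1)}$. Summing
Eq.~\eqref{dyadic} over $p$ and $k$, we arrive at the central estimate
\begin{align}
\sum_\alpha w(\alpha)\,\hat F_\alpha^2\,e^{-2t|\alpha|}
\le\frac{24\sqrt P\,A\nu}{\sqrt t},\qquad0<t\le1 .
\label{central}
\end{align}
No symmetry of $F$ has been used up to this point.

If $F$ is gauge invariant, (G1) and Lemma~\ref{weight} show that the left side is
at least $K(2t)/(8P^2)$. This proves the first bound in Eq.~\eqref{ineq} for
$t\le1$. It extends to $t>1$ because $K(t)\le e^{1-t}K(1)\le K(1)/\sqrt t$ there.
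By Eq.~\eqref{relations},
$\Var F\le CA\nu t^{-1/2}+t\,\E|\nabla F|^2$ for every $t>0$. The choice
$t=(A\nu/\E|\nabla F|^2)^{2/3}$ completes the proof of Theorem~\ref{abstract}.
\qed

\paragraph{Mean-field models.}
\emph{Proof of Theorem~\ref{main}(a).} The free energy is Lipschitz, and it is
gauge invariant because $\rho$ is invariant under spin flips. Its gradient is an
average of the arrays $(-a_e\sigma_e)_e$, so it suffices to estimate norms for a
single $\sigma$ in the set \eqref{spins}. We have
$\sum_{e\ni z}a_e^2\sigma_e^2\le\sum_pp\,b^2$ and $\sum_ea_e^2\sigma_e^2\le PN$.
Arrange the entries of order $p$ as in $\nabla^{p,k}F$. The columns belonging to
one species $I$ form a matrix of rank at most one, whose norm is at most
$(\sum_{y\in I}\sigma_y^2)^{1/2}$. These norms add up to at most $\sqrt{SN}$.
Thus, for almost every $J$,
\begin{align}
A&\le Pb, & |\nabla F|^2&\le PN, &
\sum_{p,k}\|\nabla^{p,k}F\|_{\rm tr}&\le P^2\sqrt{SN}.
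\label{norms}
\end{align}
Theorem~\ref{abstract} gives Eq.~\eqref{mainvar}. Combined with the last relation
in Eq.~\eqref{relations}, it also gives the bound on $\Gamma(t)$.

For the tails, put $L=2\sqrt V$ and apply Theorem~\ref{abstract} to
$f=\min(\max(F,x),x+L)$. Almost everywhere, $\nabla f$ equals $\nabla F$ on the
event $x<F<x+L$ and vanishes off it. The bounds \eqref{norms} hold pointwise, so
both $\nu$ and $\E|\nabla f|^2$ gain the probability of this event as a factor.
Hence
\begin{align}
L^2\,\Prob(F\le x)\,\Prob(F\ge x+L)\le\Var f\le V\,\Prob(x<F<x+L).
\end{align}
Let $F_*$ be a median of $F$. For $x\ge F_*$ we get
$\Prob(F\ge x+L)\le\frac12\Prob(F>x)$, and so
$\Prob(F\ge F_*+jL)\le2^{-j-1}$. The same argument applies to $-F$. Since
$|F_*-\E F|\le\sqrt V$, Eq.~\eqref{mainchaos} follows. \qed

\emph{Proof of Theorem~\ref{main}(b).} By dominated convergence we may assume
$\beta<\infty$. The first two bounds in Eq.~\eqref{norms} remain true, but the
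gradient need not have small trace norm. We therefore apply the search to the
spin correlations. Fix an even $p$ and $0<t\le1$, and put
\begin{align}
G&=T_t\nabla^{p,1}F, & B_{yc}&=\gamma_{(y,c)}G_{cy}, &
M_{xy}&=\frac1NT_t\langle\sigma_x\sigma_y\rangle .
\end{align}
Write $[\,\cdot\,]=T_t\langle\,\cdot\,\rangle$. For fixed $J$ this is an average
over the set \eqref{spins}, on which $\sum_c\sigma_c^2\le N^{p-1}$. Holding
$B=B(J)$ fixed in this average, we find
\begin{align}
\|G\|^2=-N^{-(p-1)/2}\sum_{y,c}B_{yc}[\sigma_y\sigma_c]
\le\big[\,|\sigma^{\mathsf T}B|^2\big]^{1/2}
=\big(N\Tr B^{\mathsf T}MB\big)^{1/2}.
\end{align}
Since $\|B\|\le\|G\|$, this implies $\|G\|^3\le N\|MB\|$.

As $|\gamma_e|\le1$, the matrix $B$ satisfies the bounds proved above for
$G^{\mathsf T}$, so Lemma~\ref{hybrid} applies with the factor $\kappa\ell$. For
$j\ge0$ let $M_j$ be the part of $M$ with $2^j\le|\alpha|+1<2^{j+1}$. Then
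$\|M_j\|_2\le e^{-t(2^j-1)}$. By (G2) and Eq.~\eqref{connected}, we may take
$\ell=2^{j+1}P$ for $M_j$. Therefore
\begin{align}
\|MB\|_2\le\sum_{j\ge0}\kappa\,2^{j+1}P\,e^{-t(2^j-1)}\le Cb\,t^{-3/2}.
\end{align}
It follows that $\E\|G\|^2\le C(bN)^{2/3}/t$. Summing over $p$ gives the same
bound for $\Gamma(2t)$. The function $\Gamma$ is nonincreasing and at most $PN$.
Splitting the integral in Eq.~\eqref{relations} at $t=1/N$ and $t=1$ proves the
claim. \qed

\emph{Proof of Theorem~\ref{main}(c).} Take $P=2$ and $\gamma_e=1$. The minimum
of $\mathcal H$ on the sphere $\sum_x\sigma_x^2=N$ is $-\sqrt N$ times the
largest eigenvalue of $(J+J^{\mathsf T})/2$. After centering and division by
$N^{1/3}$, it converges in distribution to a nondegenerate law \cite{TW}. The
minimizer, taken with a random sign, is uniformly distributed on the sphere.
Hence $\Prob(|\sigma_x|\ge u)\le2e^{-u^2/2}$, and with probability at least
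$1-2/N$ all its entries are smaller than $u=2\sqrt{\log N}$ in modulus. The
minimum over the part of the sphere with $\max_x|\sigma_x|\le u$ thus has the
same limit law, and its variance is at least $cN^{2/3}$ for large $N$. Dividing
all spins by $u$ gives a sign-symmetric set with $b=1$ and divides the variance
by $u^4$. We take for $\rho$ any sign-symmetric measure with this support. \qed

Two extensions need no further work. First, for pair interactions with
$\gamma_e=1$, bounds of the form \eqref{norms} only require that the correlation
matrix be positive semidefinite with diagonal entries at most one. So
Theorem~\ref{abstract} also gives $\Delta F_N^2\le CN^{2/3}$ for classical unit
vector spins with any number of components and couplings
$J_{xy}\,\mathbf S_x\cdot\mathbf S_y$. The same holds for the quantum SK model in
a transverse field, where conjugation by the transverse spin operators implements
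the gauge transformations.

Second, Eq.~\eqref{central} remains true if $\rho$ is not symmetric, as in a
magnetic field. If $\alpha$ contains a cycle, a leg on it is $P|\alpha|$-good by
Eq.~\eqref{connected}, and so $w(\alpha)\ge1/(2P|\alpha|)$. Fix $b$ and $S$ and
take $t=1/n$. The diagrams with a cycle and $|\alpha|\le n$ then contribute
$O(n^{3/2}\sqrt N)$ to the variance, and those with $|\alpha|>n$ contribute at
most $PN/n$. With $n=N^{1/5}$, all diagrams containing a cycle together contribute
$O(N^{4/5})$. A variance of order $N$ can only come from forests.

\paragraph{Short-range models.}
\emph{Proof of Theorem~\ref{EA}.} We take $P=2$ and identify each edge with one
ordered pair of sites. Eq.~\eqref{influence} does not control the correlations of
distant spins, so we obtain regularity from a penalty instead. Let $\mathcal K$
be the convex hull of the matrices $\sigma\sigma^{\mathsf T}/N$, and let $B(J)$
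be the unique maximizer of
\begin{align}
N\sum_{\text{edges }e}J_eQ_e-\Delta\|Q\|^2,\qquad Q\in\mathcal K .
\label{penalty}
\end{align}
Choose $\pi$ with $B=\frac1N\int\sigma\sigma^{\mathsf T}d\pi$, for instance the
one of maximal entropy. Then $\|B\|^2=\iint q^2\,d\pi\,d\pi$. Comparison with a
ground state in Eq.~\eqref{penalty} gives
$\int\mathcal H\,d\pi\le\min\mathcal H+\Delta$. It remains to bound $\E\|B\|^2$.

The matrix $B$ is positive semidefinite with trace one, and its rows have norm at
most $N^{-1/2}$. It is the projection on $\mathcal K$ of a linear function of
$J$, and hence Lipschitz. By uniqueness, gauge transformations multiply $B_{xy}$
by $s_xs_y$. Put $u_e=NB_e\in[-1,1]$. Adding the strong concavity inequalities
for Eq.~\eqref{penalty} at two coupling vectors $J$ and $\tilde J$ yields
\begin{align}
2\Delta\|B(\tilde J)-B(J)\|^2\le\sum_{\text{edges }e}(\tilde J_e-J_e)
\big(u_e(\tilde J)-u_e(J)\big).
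\label{monotone}
\end{align}
In particular $2\Delta\|\partial_eB\|^2\le\partial_eu_e$ almost everywhere. Since
$\E\,\partial_eu_e=\E J_eu_e\le1$ and there are at most $DN/2$ edges,
\begin{align}
\sum_e\|\partial_eB\|_2^2\le\frac{DN}{4\Delta}.
\label{energy}
\end{align}

Given a site $z$, let $\xi$ be a standard Gaussian vector on the edges at $z$,
and put $B'(J)=\E_\xi B(J+\xi)$. By Jensen's inequality and
Eq.~\eqref{monotone}, for every $J$ and every edge $e\ni z$,
\begin{align}
\|B-B'\|^2&\le\frac D\Delta, &
\|\partial_eB'\|^2&\le\frac{\E_\xi[\xi_eu_e(J+\xi)]}{2\Delta}\le\frac1{2\Delta}.
\end{align}
So $B$ is $\eta$-regular with $\eta=2\sqrt{D/\Delta}$.

Let $X$ be the part of $B$ with $|\alpha|\le n$, where $n=\lceil N^{1/3}\rceil$.
Then $\|X\|_2\le1$, and Eq.~\eqref{energy} gives
$\|B-X\|_2^2\le DN/(4\Delta n)$. By (G2) and Eq.~\eqref{connected},
Lemma~\ref{hybrid} applies to $X$ with $\ell=2(n+1)$ and
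$r=N^{-1/2}\le\Delta^{-1/2}$. The operator norm of $B$ is at most one, so
\begin{align}
\|B^2\|_2\le\|XB\|_2+\|B-X\|_2
\le C\sqrt{\frac D\Delta}\Big(n+\sqrt{\frac Nn}\Big)
\le C\sqrt{\frac D\Delta}\,N^{1/3}.
\end{align}
Finally, H\"older's inequality for the eigenvalues gives
$\Tr B^2\le(\Tr B)^{2/3}(\Tr B^4)^{1/3}$. Therefore
$\E\|B\|^2\le\|B^2\|_2^{2/3}\le C(DN^{2/3}/\Delta)^{1/3}$. \qed

\paragraph{Discussion.}
The proposal of \cite{Asp} was to reach the fluctuations through chaos, and so to
avoid computing finite size corrections to the free energy. Theorem~\ref{main}
carries this out without computing the free energy at all. Three properties are
used: gauge symmetry, a bound on the part of the gradient attached to any one
site, and a bound on the trace norm of the gradient. Part (c) shows that they
cannot give any exponent below $\frac13$. The bound $\mu\le\frac14$ of
\cite{Asp,BKM} is true for the Ising SK model \cite{AL}, but it must rest on
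further properties of that model.

The exponent has a simple origin. After a perturbation of strength $t$, the
surviving diagrams have about $1/t$ bonds. Each step of the search costs
$t^{-1/2}$, by Eq.~\eqref{influence}. A macroscopic overlap requires a singular
value of order $\sqrt N$ in $G$, and hence $t^{-3/2}\gtrsim\sqrt N$. The same
power $t^{-3/2}$ appears in Bo\.zejko's ultracontractivity estimate for the free
Ornstein-Uhlenbeck semigroup \cite{Boz}, which suggested the form of our bound.

The original motivation for studying $\mu$ was the proposed relation
$\theta=d\mu$ with the domain wall exponent in $d$ dimensions (see \cite{Asp}).
On a box of side $L$, Theorem~\ref{EA} gives system-size excitations of energy
$O(L^{2d/3})$. For $d\ge4$ this is below the elementary bound $O(L^{d-1})$
obtained by reversing half of the box. The closest earlier result we know is that
of \cite{Cha23}, which bounds the energy of such an excitation relative to the
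size of its boundary on graphs of polynomial growth. Theorem~\ref{EA} bounds the
energy itself and also holds on expanders. It concerns excitations of a fixed
sample and says nothing about a change of boundary conditions. Its exponent is
also still larger than the bound $(d-1)/2$ of the droplet theory \cite{FH}.
Whether it can be lowered to $d/3$, the value suggested by $\theta=d\mu$ and
Theorem~\ref{main}, remains open.

\begin{thebibliography}{99}
\bibitem{Asp} T. Aspelmeier, \emph{Free energy fluctuations and chaos in the
Sherrington-Kirkpatrick model}, Phys. Rev. Lett. \textbf{100}, 117205 (2008),
arXiv:0712.3586.
\bibitem{BKM} J.-P. Bouchaud, F. Krzakala, and O.~C. Martin, Phys. Rev. B
\textbf{68}, 224404 (2003).
\bibitem{Cha09} S. Chatterjee, \emph{Disorder chaos and multiple valleys in spin
glasses}, arXiv:0907.3381.
\bibitem{CL} W.-K. Chen and W.-K. Lam, \emph{Universality of superconcentration
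in the Sherrington-Kirkpatrick model}, arXiv:2302.04158.
\bibitem{CHL} W.-K. Chen, M. Handschy, and G. Lerman, Probab. Theory Relat.
Fields \textbf{171}, 53 (2018).
\bibitem{Eld} R. Eldan, \emph{A simple approach to chaos for $p$-spin models},
arXiv:2004.14885.
\bibitem{BL} J. Baik and J.~O. Lee, J. Stat. Phys. \textbf{165}, 185 (2016).
\bibitem{SZ} E. Subag and O. Zeitouni, Probab. Theory Relat. Fields
\textbf{168}, 773 (2017).
\bibitem{AL} P.~M. Aronow and P. Lopatto, \emph{Quantitative Parisi formulas and
fluctuations in the Sherrington-Kirkpatrick model}, arXiv:2609.09103.
\bibitem{OAI} OpenAI, \emph{The low-temperature Sherrington-Kirkpatrick
fluctuation scale} and \emph{The low-temperature Sherrington-Kirkpatrick
free-energy limiting law}, preprints (2026), github.com/openai/math.
\bibitem{CM} H.-B. Chen and J.-C. Mourrat, \emph{Free energy of non-convex
multi-species spherical spin glasses}, arXiv:2609.32710.
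\bibitem{BM} J. Boursier and J.-C. Mourrat, \emph{Free energy of non-convex
multi-species Ising spin glasses with external fields}, arXiv:2610.18350.
\bibitem{Cha23} S. Chatterjee, \emph{Spin glass phase at zero temperature in the
Edwards-Anderson model}, arXiv:2301.04112.
\bibitem{CKS} W.-K. Chen, H. Kim, and A. Sen, \emph{Disorder chaos in
short-range, diluted, and L\'evy spin glasses}, arXiv:2404.09409.
\bibitem{BBBV} C.~H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J.
Comput. \textbf{26}, 1510 (1997).
\bibitem{Tal} M. Talagrand, Ann. Probab. \textbf{22}, 1576 (1994).
\bibitem{DK} C. Davis and W.~M. Kahan, SIAM J. Numer. Anal. \textbf{7}, 1 (1970).
\bibitem{TW} C.~A. Tracy and H. Widom, Commun. Math. Phys. \textbf{177}, 727
(1996).
\bibitem{Boz} M. Bo\.zejko, Infin. Dimens. Anal. Quantum Probab. Relat. Top.
\textbf{2}, 203 (1999).
\bibitem{FH} D.~S. Fisher and D.~A. Huse, Phys. Rev. Lett. \textbf{56}, 1601
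(1986).
\end{thebibliography}

\end{document}
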